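\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Error Representation in the Identification of Finite Dimensional L\'evy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems driven by the increments of a L\'evy process are used to model dependent returns. Gerencs\'er and M\'anfay estimate the $p$ system parameters and the $q$ noise parameters of such a model jointly, by an empirical characteristic function method. Their main theorem states that, for noise with $Q$ moments, the estimation error is a normalized score plus a remainder of order $1/N$ in $L^{Q/(2(p+q))}$. We give a short proof that needs no mixing theory and no maximal inequality. The remainder is bounded, path by path, in terms of finitely many sample means, and these are handled by the Marcinkiewicz--Zygmund inequality for independent variables. The same argument improves the exponent to $Q/4$ in every dimension.
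\end{abstract}

\section{Introduction}

Geometric L\'evy processes, such as the CGMY model \cite{CGMY}, reproduce the heavy tails of financial returns, but they force returns over disjoint periods to be independent. To allow for memory, Gerencs\'er and M\'anfay \cite{GM} pass the increments of a L\'evy process through a stable linear filter. The noise in such a model is usually specified by its characteristic function, and its density is not available. They therefore adapt the empirical characteristic function (ECF) method \cite{FM} to estimate the joint parameter $\rho^*\in\mathbb{R}^{p+q}$ of the filter and the noise. Their main result \cite[Theorem 1]{GM} is the representation
\begin{equation}\label{eq:GM}
\hat\rho_N-\rho^*=-(R^*)^{-1}\frac1N V_{N\rho}(\rho^*)+O_M^{Q/(2(p+q))}(N^{-1}).
\end{equation}
Here $V_N$ is the cost function, $R^*$ is its normalized limiting Hessian, and the last term is $O(N^{-1})$ in $L^{Q/(2(p+q))}$.

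The proof in \cite{GM} follows Gerencs\'er's analysis of ARMA estimators \cite{G90}, as does the sequel \cite{GM2}. It rests on the theory of $L$-mixing processes \cite{G89}. A moment inequality and a maximal inequality for these processes give uniform approximations of the gradient and the Hessian at rate $N^{-1/2}$. The root is then located, a preliminary rate is proved, and this rate is used to approximate the inverse of a random Hessian. Moment bounds for suprema over the parameter also underlie related work on the moments of estimators, see \cite{CI,NN}.

The purpose of this paper is to prove (\ref{eq:GM}) without a uniform rate. Locating the root requires only a fixed accuracy, and by compactness this can be certified by finitely many sample means, chosen independently of $N$. If one of them deviates noticeably from its limit, then the square of the deviation already dominates the remainder. If none does, then the estimator is the fixed point of a contraction, and the remainder is an increment of that contraction.

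The devices we combine are classical. The finite covering goes back to the consistency proofs of Wald \cite{Wald} and Huber \cite{Huber}. For i.i.d.\ data, local control of a root by finitely many sample means is used by Bhattacharya and Ghosh \cite{BG}. The contraction appears in \cite{YJ,JS}. The closest pathwise results are those of Kuchibhotla \cite[Theorems 2.1 and 2.2]{Kuch}, which are local and take control of the Hessian as a hypothesis. Telescoping over the length of the memory is a standard route to moment inequalities, see for example \cite{LXW}. We prove what we need of each of these.

\section{Discrete time L\'evy systems}

Let $\Delta Z_n$, $n\in\mathbb{Z}$, be the increments of a L\'evy process over consecutive intervals of equal length. They are i.i.d., and as in \cite{GM} we assume $\E\Delta Z_n=0$. The L\'evy measure is $\nu(dx,\eta^*)$, and the characteristic function of $\Delta Z_n$ is $\varphi(u,\eta^*)$. The observed process $\Delta y_n=A(\theta^*)\Delta Z_n$ is the stationary output of
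\[
\Delta X_{n+1}=H(\theta^*)\Delta X_n+J(\theta^*)\Delta Z_n,\qquad
\Delta y_n=L(\theta^*)\Delta X_n+\Delta Z_n .
\]
Both $\theta^*$ and $\eta^*$ are unknown. They lie in open sets $G_\theta\subset\mathbb{R}^p$ and $G_\eta\subset\mathbb{R}^q$, where $p,q\ge1$. We write $\rho=(\theta,\eta)$, and a variable used as a subscript denotes differentiation. The matrices $H,J,L$ and the functions $\varphi(u,\cdot)$ are of class $C^3$. Smoothness is assumed tacitly in \cite{GM}, and is made explicit for the filter in \cite{GM2}.

\medskip\noindent\textbf{Condition 1} We have $\int_{|x|\ge1}|x|^Q\,\nu(dx,\eta^*)<\infty$.

\medskip\noindent This is equivalent to $\E|\Delta Z_n|^Q<\infty$, see \cite[Theorem 25.3]{Sato}.

\medskip\noindent\textbf{Condition 2} For $\theta\in G_\theta$ the filter $A(\theta)$ and its inverse are exponentially stable, that is, $H$ and $H-JL$ have spectral radius less than one.

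\begin{definition}
Put $\|X\|_t=\E^{1/t}|X|^t$. We write $X_N=O_M^{Q}(f(N))$ if $\sup_N\|X_N\|_t/f(N)<\infty$ for every finite $t$ with $1\le t\le Q$.
\end{definition}

For $Q<4$ the assertion (\ref{eq:GM}) is empty, and the case $Q=\infty$ follows from the finite cases. We therefore assume $4\le Q<\infty$. The letter $C$ denotes non-random constants that do not depend on the time indices or on $N$. For matrices, $|\cdot|$ is the operator norm.

\section{The single term ECF estimator}

Let $b_i(\theta)$, $i\ge0$, be the impulse response of $A^{-1}(\theta)$. The estimated innovations, with zero initial conditions, and their stationary version are
\[
\varepsilon_n(\theta)=\sum_{i=0}^{n-1}b_i(\theta)\Delta y_{n-i},\qquad
\varepsilon_n^*(\theta)=\sum_{i=0}^{\infty}b_i(\theta)\Delta y_{n-i}.
\]
In particular $\varepsilon_n^*(\theta^*)=\Delta Z_n$. Fix real numbers $u_1,\dots,u_k$ and a symmetric positive definite $k\times k$ matrix $K$. For $z\in\mathbb{R}$ and a real function $x\in C^3(G_\theta)$ put
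\[
h(z,\eta)=\big(e^{iu_lz}-\varphi(u_l,\eta)\big)_{l=1}^k,\qquad
\ell(z,\eta)=|K^{-1/2}h(z,\eta)|^2,\qquad
v(x,\rho)=\ell(x(\theta),\eta).
\]
The cost function and the asymptotic cost function of \cite{GM} are
\[
V_N(\rho)=\sum_{n=1}^N v(\varepsilon_n,\rho),\qquad W(\rho)=\E\,v(\varepsilon_0^*,\rho).
\]
Let $D\subset G_\theta\times G_\eta$ be a compact search domain with $\rho^*$ in its interior. The estimator $\hat\rho_N$ is any $D$-valued random variable that solves $V_{N\rho}(\rho)=0$ whenever this equation has exactly one solution in $D$. Its value in other cases is irrelevant.

\medskip\noindent\textbf{Condition 3} The gradient $W_\rho$ has exactly one zero in $D$.

\medskip\noindent As the statement (\ref{eq:GM}) presupposes, $R^*=W_{\rho\rho}(\rho^*)$ is nonsingular. We do not need it to be positive definite.

\medskip\noindent\textit{Remark 1}: There are two nested domains in \cite{GM}. Condition 3 is stated there for the smaller one and used for the larger one. It has to hold where roots are sought, and $D$ may be either domain. If $\rho^*$ lies on the boundary, add a small closed ball around it. This creates no new zero, because $R^*$ is nonsingular.

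\medskip
We regard $\varepsilon_n$ as a random function of $\theta$, and measure functions $x\in C^3(G_\theta)$ by
\[
[x]=\max\big\{|\partial^\mu x(\theta)| : |\mu|\le3,\ (\theta,\eta)\in D\big\},\qquad \xi(x)=1+[x].
\]
On $D$ the spectral radii in Condition 2 stay below some $\beta<1$. Hence the function
\[
\sum_{i\ge0} b_i(\theta)z^i=1-zL\big(I-z(H-JL)\big)^{-1}J
\]
and its first three $\theta$-derivatives are uniformly bounded on the circle $|z|=1/\beta$, and Cauchy's formula gives $[b_i]\le C\beta^i$. The impulse response of $A(\theta^*)$ also satisfies $|a_i|\le C\beta^i$. Let $c_j=\sum_{i\le j}b_ia_{j-i}$, and let $c_{n,j}$ be the same sum restricted to $i<n$. With a fixed $\alpha\in(\beta,1)$ we get
\begin{equation}\label{eq:MA}
\varepsilon_n=\sum_{j\ge0}c_{n,j}\Delta Z_{n-j},\qquad
\varepsilon_n^*=\sum_{j\ge0}c_{j}\Delta Z_{n-j},\qquad
[c_{n,j}]+[c_j]\le C\alpha^j,
\end{equation}
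where $c_0\equiv1$ and $c_{n,j}=c_j$ for $j<n$. By Minkowski's inequality, the values of $\xi$ at these series and at all their partial sums are bounded in $L^Q$. The same estimates hold with any compact subset of $G_\theta\times G_\eta$ in place of $D$, so the series converge almost surely in $C^3(G_\theta)$.

\section{Analysis}

Since $2(p+q)\ge4$, the following result contains (\ref{eq:GM}).

\begin{theorem}\label{th:main}
Under Conditions 1, 2 and 3,
\[
\hat\rho_N-\rho^*=-(R^*)^{-1}\frac1N V_{N\rho}(\rho^*)+O_M^{Q/4}(N^{-1}).
\]
\end{theorem}

The proof uses three lemmas. For a functional $F$ on $C^3(G_\theta)$, with scalar, vector or matrix values, write
\[
P_NF=\frac1N\sum_{n=1}^NF(\varepsilon_n),\qquad PF=\E F(\varepsilon_0^*).
\]

\begin{definition}
A functional $F$ has \emph{degree} $m\in\{1,2\}$ if, for all $x$ and all $y$ with $[y]\le1$,
\[
|F(x)|\le C\xi(x)^m,\qquad |F(x+y)-F(x)|\le C\xi(x)^m[y].
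\]
\end{definition}

Degree 1 implies degree 2, and $\xi^2$ has degree 2. The degree is preserved by linear operations, by taking norms, and by taking the supremum or infimum of a real family with a common constant $C$.

\begin{lemma}\label{lem:v}
Uniformly in $\rho\in D$, the functional $v_\rho(\cdot,\rho)$ has degree 1, $v_{\rho\rho}(\cdot,\rho)$ has degree 2, and $|v_{\rho\rho\rho}(\cdot,\rho)|\le C\xi^3$. Moreover $W_\rho=Pv_\rho$, $W_{\rho\rho}=Pv_{\rho\rho}$ and $W_\rho(\rho^*)=0$.
\end{lemma}

\begin{proof}
The function $\ell$ is a trigonometric polynomial in $z$ whose coefficients are $C^3$ in $\eta$. Its derivatives up to order three are therefore bounded when $\eta$ stays in a compact set. A $\rho$-derivative of $v$ of order $m\le3$ is a finite sum of terms, each a derivative of $\ell$ of order at most $m$ at $(x(\theta),\eta)$ times at most $m$ derivatives of $x$. This gives the stated bounds, on any compact set, and they justify differentiating $W$ under the expectation.

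At $\rho^*$ we have $v_\theta(\varepsilon_0^*,\rho^*)=\ell_z(\Delta Z_0,\eta^*)\,\varepsilon^*_{0\theta}(\theta^*)$. Since $c_0\equiv1$, the last factor is centered and independent of $\Delta Z_0$. Also, $v_\eta(\varepsilon_0^*,\rho^*)$ is a fixed real-linear function of the centered vector $h(\Delta Z_0,\eta^*)$. Thus both have mean zero.
\end{proof}

\begin{lemma}\label{lem:mom}
If $F$ has degree $m$, then $\|P_NF-PF\|_{Q/m}\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume that $F$ is real. Put $t=Q/m\ge2$. For all $x$ and $y$,
\begin{equation}\label{eq:incr}
|F(x+y)-F(x)|\le C\xi(x)^m\big([y]+[y]^m\big),
\end{equation}
because $\xi(x+y)\le2\xi(x)[y]$ when $[y]\ge1$. We add the terms of (\ref{eq:MA}) one at a time. Let
\[
x_{n,j}=\sum_{i<j}c_{n,i}\Delta Z_{n-i},\qquad f_{n,j}=F(x_{n,j+1})-F(x_{n,j}).
\]
The variables $x_{n,j}$ and $\Delta Z_{n-j}$ are independent, so (\ref{eq:incr}) gives
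\[
\|f_{n,j}\|_t\le C\alpha^j\,\|\xi(x_{n,j})\|_Q^m\,\big(1+\|\Delta Z_0\|_Q\big)^m\le C\alpha^j .
\]
Hence $F(\varepsilon_n)=F(0)+\sum_{j\ge0}f_{n,j}$, almost surely and in $L^t$. The same expansion of $F(\varepsilon_n^*)$ has identical terms for $j<n$, and so
\begin{equation}\label{eq:init}
\|F(\varepsilon_n)-F(\varepsilon_n^*)\|_t\le C\alpha^n .
\end{equation}
In particular $|\E P_NF-PF|\le C/N$.

Now $f_{n,j}$ depends only on $\Delta Z_{n-j},\dots,\Delta Z_n$. For fixed $j$ these variables are therefore independent as $n$ runs through a residue class modulo $j+1$. The Marcinkiewicz--Zygmund inequality (see the Appendix), applied to each class, yields
\[
\|P_NF-\E P_NF\|_t\le\frac1N\sum_{j\ge0}\Big\|\sum_{n=1}^N(f_{n,j}-\E f_{n,j})\Big\|_t
\le\frac{C}{\sqrt N}\sum_{j\ge0}(j+1)\alpha^j . \qedhere
\]
\end{proof}

Normalize the score by setting $\psi=(R^*)^{-1}v_\rho$. By Lemma \ref{lem:v} we have $P\psi(\cdot,\rho^*)=0$ and $P\psi_\rho(\cdot,\rho^*)=I$. The leading term in Theorem \ref{th:main} is $-S_N$, where $S_N=P_N\psi(\cdot,\rho^*)$. The next lemma bounds the remainder path by path.

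\begin{lemma}\label{lem:path}
There is a finite set $\mathcal F$ of functionals of degree 2, independent of $N$, such that with $T_N=\max_{F\in\mathcal F}|P_NF-PF|$ we have
\begin{equation}\label{eq:path}
|\hat\rho_N-\rho^*+S_N|\le CT_N^2+C|S_N|^2(P_N\xi^4)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B\subset D$ be a closed ball of radius $r$ around $\rho^*$, and put
\[
F_0(x)=\sup_{\rho\in B}|\psi_\rho(x,\rho)-\psi_\rho(x,\rho^*)|.
\]
Since $F_0\le Cr\xi^3$, we can fix $r>0$ so that $PF_0\le1/4$.

At each point $\rho'\in D\setminus\operatorname{int}B$ the vector $g=P\psi(\cdot,\rho')$ is nonzero, by Condition 3. As a neighborhood $U$ of $\rho'$ in $D$ shrinks to $\rho'$, dominated convergence gives $P\big(\inf_{\rho\in U}g^T\psi(\cdot,\rho)\big)\to|g|^2>0$. By compactness there are sets $U_1,\dots,U_d\subset D$ covering $D\setminus B$, and vectors $g_1,\dots,g_d$, such that
\[
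F_i(x)=\inf_{\rho\in U_i}g_i^T\psi(x,\rho)\quad\text{satisfies}\quad PF_i>0,\qquad i=1,\dots,d.
\]
Define
\[
\mathcal F=\{\psi(\cdot,\rho^*),\ \psi_\rho(\cdot,\rho^*),\ \xi^2,\ F_0,\dots,F_d\},\qquad
\delta=\min\{1/8,\ r/2,\ PF_1,\dots,PF_d\}.
\]
All members of $\mathcal F$ have degree 2, and $|S_N|\le T_N$.

If $T_N\ge\delta$, the left side of (\ref{eq:path}) is at most $\operatorname{diam}D+T_N\le CT_N^2$.

Suppose that $T_N<\delta$. For $\rho\in U_i$ we have $g_i^TP_N\psi(\cdot,\rho)\ge P_NF_i>0$, so $V_{N\rho}$ has no zero in $D\setminus B$. Its zeros in $B$ are the fixed points of $\Phi(\rho)=\rho-P_N\psi(\cdot,\rho)$. For $\rho\in B$,
\[
|\Phi_\rho(\rho)|\le T_N+P_NF_0\le2T_N+\tfrac14\le\tfrac12,\qquad
|\Phi(\rho^*)-\rho^*|=|S_N|\le\tfrac r2 .
\]
Thus $\Phi$ is a contraction of $B$ into itself. Its unique fixed point is $\hat\rho_N$, and
\[
\hat\rho_N-\rho^*+S_N=\Phi(\hat\rho_N)-\Phi(\rho^*).
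\]
The right side has norm at most $\frac12|\hat\rho_N-\rho^*|$, whence $|\hat\rho_N-\rho^*|\le2|S_N|$. On the segment from $\rho^*$ to $\hat\rho_N$, Lemma \ref{lem:v} then gives $|\Phi_\rho|\le T_N+C|S_N|P_N\xi^3$. Therefore
\[
|\Phi(\hat\rho_N)-\Phi(\rho^*)|\le2T_N^2+C|S_N|^2P_N\xi^3 .
\]
Finally $(P_N\xi^3)^2\le P_N\xi^2\cdot P_N\xi^4\le(P\xi^2+\delta)P_N\xi^4$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $L^{Q/4}$ norms in (\ref{eq:path}) and apply H\"older's inequality:
\[
\|\hat\rho_N-\rho^*+S_N\|_{Q/4}\le C\|T_N\|_{Q/2}^2+C\|S_N\|_Q^2\,\|P_N\xi^4\|_{Q/4}^{1/2}.
\]
By Lemma \ref{lem:mom}, with $m=2$ and $m=1$ respectively, $\|T_N\|_{Q/2}$ and $\|S_N\|_Q$ are at most $CN^{-1/2}$. Moreover $\|P_N\xi^4\|_{Q/4}\le\sup_n\|\xi(\varepsilon_n)\|_Q^4\le C$. The right side is thus at most $C/N$.
\end{proof}

\noindent\textit{Remark 2}: In both cases of the proof of Lemma \ref{lem:path} we have $|\hat\rho_N-\rho^*|\le CT_N$. So the rate $\hat\rho_N-\rho^*=O_M^{Q/2}(N^{-1/2})$, a separate step in \cite{GM}, is a by-product. By Markov's inequality for $T_N$, the estimating equation has exactly one solution in $D$ with probability $1-O(N^{-Q/4})$.

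\section{Discussion}

The dimension enters the exponent in \cite{GM} through the maximal inequality. Here the suprema and infima over $\rho$ are taken inside the sample means, where they preserve the degree. The dimension then affects only the size of $\mathcal F$ and the constants. Apart from $\E\Delta Z_n=0$, we used only that the noise is i.i.d.\ with $Q$ moments.

The main use of (\ref{eq:GM}) in \cite{GM} is to compute the asymptotic covariance of $\hat\theta_N$, and the scalar function $\ell$ shortens this computation too. Evaluate the derivatives of $\ell$ at $(\Delta Z_n,\eta^*)$ and put
\[
w=\E\ell_{zz},\qquad \kappa=\E\ell_z,\qquad s=\operatorname{Var}\ell_z,\qquad \sigma^2=\operatorname{Var}\Delta Z_n.
\]
Let $\zeta_n=\varepsilon^*_{n\theta}(\theta^*)$, $\Pi=\E\zeta_n\zeta_n^T$ and $\gamma=\sum_{j\ge1}c_{j\theta}(\theta^*)$.

\begin{corollary}
Under Conditions 1, 2 and 3 with $Q\ge8$,
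\[
\lim_{N\to\infty}N\,\E(\hat\theta_N-\theta^*)(\hat\theta_N-\theta^*)^T
=\frac{s}{w^2}\,\Pi^{-1}+\frac{\kappa^2\sigma^2}{w^2}\,\Pi^{-1}\gamma\gamma^T\Pi^{-1}.
\]
\end{corollary}

\begin{proof}
At $(\varepsilon_n^*,\rho^*)$ we have $v_{\theta\theta}=\ell_{zz}\zeta_n\zeta_n^T+\ell_z\varepsilon^*_{n\theta\theta}$ and $v_{\theta\eta}=\zeta_n\ell_{z\eta}^T$. The $\theta$-derivatives of $\varepsilon_n^*$ are centered and independent of $\Delta Z_n$. So $R^*$ is block diagonal, with invertible first block $w\Pi$. By Theorem \ref{th:main} and (\ref{eq:init}),
\[
\hat\theta_N-\theta^*=-(w\Pi)^{-1}\frac1N\sum_{n=1}^N\big((\ell_z-\kappa)\zeta_n+\kappa\zeta_n\big)+O_M^2(N^{-1}).
\]
The terms $(\ell_z-\kappa)\zeta_n$ are martingale differences with covariance $s\Pi$. They are orthogonal to every $\Delta Z_i$: the factor $\ell_z-\kappa$ (if $i\ne n$) or $\zeta_n$ (if $i=n$) is centered and independent of the other two. Hence they are orthogonal to every $\zeta_i$. It remains to note that $N^{-1}\operatorname{Cov}\big(\sum_{n=1}^N\zeta_n\big)\to\sum_{i\in\mathbb{Z}}\E\zeta_0\zeta_i^T=\sigma^2\gamma\gamma^T$.
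\end{proof}

Direct differentiation gives $\kappa=\sum_{l,m}(K^{-1})_{lm}\,i(u_l-u_m)\,\E h_l\bar h_m$, with $h=h(\Delta Z_0,\eta^*)$. In particular $\kappa=0$ for diagonal $K$. When $\kappa=0$ the limit has the form $(s/w^2)\Pi^{-1}$ given in \cite[Theorem 4]{GM}.

\section{Appendix}

The inequality used in Lemma \ref{lem:mom} is the following, see \cite[Section 10.3]{CT}.

\begin{theorem}[Marcinkiewicz--Zygmund]
Let $2\le t<\infty$, and let $X_1,\dots,X_N\in L^t$ be independent, centered, real random variables. Then, with $C_t$ depending only on $t$,
\[
\Big\|\sum_{n=1}^NX_n\Big\|_t\le C_t\Big\|\sum_{n=1}^NX_n^2\Big\|_{t/2}^{1/2}\le C_t\sqrt N\,\max_n\|X_n\|_t .
\]
\end{theorem}

\noindent The second step is Minkowski's inequality in $L^{t/2}$.

\end{document}
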